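# Sequencing Arrivals to a Stochastic Service Delivery System by Lottery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the min-max appointment design problem of Kong, Lee, Teo and Zheng, in which only the means and covariances of the service durations are known. We ask what a clinic gains by drawing the order of its patients at random. When the order is uniformly random and the slack is shared equally, we bound the expected waiting time and overtime in closed form, for every joint distribution. The covariance matrix enters only through its trace and the variance of the total work. At a fixed utilization below one, the bounds are asymptotically exact for patients with a common mean, a common variance and a common correlation tending to zero. The proof rests on a correlation inequality for random permutations.

Consider $n$ uncorrelated patients with mean $\mu$, variance $\sigma^2$ and slack $\delta$ each, where $0<\delta<\mu/2$ and overtime costs the same as waiting. As $n$ grows, the best fixed sequence and schedule has worst-case cost of order $n\log n$. The best lottery costs asymptotically between $0.622$ and $0.625$ times $n\sigma^2/\delta$, and a uniform draw with equal slots attains the upper figure. For arbitrary moments, we round the continuous relaxation of the 0-1 copositive program to a lottery, at the price of a longer session and an explicit additive term.

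## 1 Introduction

Many service systems know tomorrow's customers today. A surgical unit or an outpatient clinic holds a list of patients, and decides both the order in which they are seen and the time reserved for each. It seldom knows the joint distribution of their service durations. Patients who share a diagnosis or a referring doctor may run long together, in ways that limited data cannot reveal.

Kong, Lee, Teo & Zheng (2013) therefore plan against the worst distribution with prescribed means and covariances. They obtain the schedule from a copositive program. They obtain the sequence by adding a 0-1 permutation matrix, which limits their computations to eight patients. They also observe that costs depend little on the distribution beyond its first two moments, and compare this with the M/G/1 queue.

In their model the adversary sees the order before choosing the distribution. It can make neighbors on the list slow at the same time, and conceal this from the covariance matrix by making other patients fast. A clinic can take this advantage away by drawing lots.

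This raises our central question: *How much is gained by drawing the sequence at random? In particular, does a two-moment formula for the waiting time then hold without any independence assumption?*

### 1.1 Contributions

We call the following design the *shuffle*. Draw a uniformly random order, and reserve for each patient her mean duration plus an equal share of the total slack $\Delta$. Let $B$ be the variance of the total work, and let $V$, defined in (3), be a quantity no larger than the sum of the variances. Provided the slots are nonnegative, we show that under every joint distribution

$$
\mathbf E[\text{average wait}]\le\tfrac14\Big(\sqrt{\Delta^2+B+4V}-\Delta\Big),\qquad
\mathbf E[\text{overtime}]\le\tfrac12\Big(\sqrt{\Delta^2+B+2V}-\Delta\Big).
$$

Here the overtime counts as one term of the average (Theorem 1). For long sessions of identical patients with vanishing correlation and fixed positive slack per patient, one distribution asymptotically attains both bounds (Theorem 3).

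For identical uncorrelated patients, the limiting worst-case average wait is $5\sigma^2/(8\delta)$. This is $5/4$ times Kingman's bound for independent durations. When overtime costs the same as waiting, no lottery over sequences and schedules improves on the shuffle asymptotically by more than half a percent. If also $\delta<\mu/2$, the best fixed design is worse by a factor of order $\log n$ (Theorem 4). Thus the shuffle beats the exact optimum of the 0-1 copositive program by an unbounded factor.

We then turn to unequal patients. For uncorrelated durations, shuffling within groups of increasing variance is optimal up to an absolute constant, when overtime has unit weight, the coefficients of variation are at most two and the slack is large enough (Theorem 2). For arbitrary moments, a lottery achieves the value of the continuous relaxation of the 0-1 program, up to an additive term and some extra slack (Theorem 5).

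## 2 Literature Review

Moment-based planning goes back to Scarf (1958). Mak et al. (2015) treat appointment design given marginal moments, and give conditions under which ordering by variance is optimal. Padmanabhan et al. (2021) add correlations within disjoint pairs. For independent durations, van Eekelen et al. (2025) give a robust method based on mean absolute deviations, and de Kemp et al. (2021) prove approximation guarantees for the smallest-variance-first rule. None of these papers randomizes the sequence.

Delage et al. (2019) show that randomization can help under distributional ambiguity. Delage & Saif (2022) bound its value in mixed-integer problems through convex relaxations, and the easy half of our Theorem 5 is a bound of their kind.

Our tools come from fluctuation theory. We use Kingman's (1962) device of squaring the waiting time recursion, and the combinatorial theorem of Bohnenblust and Spitzer (Spitzer (1956)). For independent increments and a geometric horizon, the maximum of a random walk is independent of the subsequent fall (cf. Greenwood & Pitman (1980)). Proposition 2 is a counterpart for random permutations that we have not found elsewhere.

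Maximal inequalities for uncorrelated sums carry logarithmic factors, by the Rademacher–Menshov theorem, and Garsia (1970) showed that a random rearrangement removes them. His inequality gives the order of our overtime bound when there is no slack. It does not give the constants or the decay in $\Delta$.

The closest precedent for the order $n\log n$ is due to Pagh et al. (2009), who found it for linear probing with pairwise independent hashing. Our treatment of fixed sequences uses the dyadic methods common to these areas. It must also handle an arbitrary schedule and match the covariances exactly.

## 3 The Model

One doctor serves $n\ge2$ punctual patients in a session of length $T$. Patient $i$ has duration $U_i\ge0$ with mean $\mu_i$ and variance $\sigma_i^2>0$. The covariance matrix is $C$. Let $\mathcal D$ be the set of distributions on $\mathbb R^n_+$ with these moments, assumed nonempty.

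A *design* is a pair $(\pi,s)$. Patient $\pi(k)$ is seen $k$th, and her slot has length $s_k\ge0$, with $\sum_ks_k\le T$. Put $Z_k=U_{\pi(k)}-s_k$. The waiting times are

$$
W_1=0,\qquad W_{k+1}=(W_k+Z_k)^+=\max_{1\le j\le k+1}\sum_{i=j}^kZ_i, \tag{1}
$$

and $W_{n+1}$ is the overtime. For an overtime weight $w\ge1$, the cost is

$$
f(Z)=\sum_{k=1}^{n+1}W_k+(w-1)W_{n+1}.
$$

By (1), $f$ is convex and subadditive.

A *lottery* is a random design, independent of $U$. It is drawn before the appointments are announced, so every patient still receives a firm time. As in the sequencing model of Kong et al., durations belong to patients and not to positions. We compare

$$
Z_{\rm fix}=\min_{(\pi,s)}\ \sup_{\mathcal D}\ \mathbf E f(Z),\qquad
Z_{\rm lot}=\inf_{\text{lotteries}}\ \sup_{\mathcal D}\ \mathbf E f(Z). \tag{2}
$$

The first value is the exact optimum of their sequencing and scheduling problem. Finally, define

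$$
\Delta=T-\sum_i\mu_i,\qquad B=\mathbf 1^TC\mathbf 1,\qquad V=\Big(1-\frac1n\Big)\Big(\operatorname{tr}C-\frac Bn\Big). \tag{3}
$$

In the shuffle, $\pi$ is uniform and $s_k=\mu_{\pi(k)}+\Delta/n$.

## 4 Sequencing by Lottery

We first fix the durations and average over the order. We then average over the durations.

### 4.1 Second Stage Problem

Fix real numbers $z_1,\dots,z_n$, and put

$$
S=\sum_iz_i,\qquad v=\Big(1-\frac1n\Big)\sum_i\Big(z_i-\frac Sn\Big)^2.
$$

Let $Z_k=z_{\pi(k)}$ with $\pi$ uniform, and define

$$
S_k=\sum_{j\le k}Z_j,\qquad M_k=\max_{0\le j\le k}S_j,\qquad J_k=M_k-S_k.
$$

Reversing the first $k$ entries of $\pi$ turns $W_{k+1}$ into $M_k$ and leaves later entries alone. Hence

$$
W_{k+1}\overset d=M_k,\qquad\text{and for }k<n,\quad (W_{k+1},Z_{k+1})\overset d=(M_k,Z_{k+1}). \tag{4}
$$

**Proposition 1** *For $1\le k\le n$, we have $2\,\mathbf E[M_kJ_k]\le (k-1)v/(n-1)$.*

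**Proof.** The case $k=1$ holds because $M_1J_1=0$. Let $k\ge2$. Note that $J_k=(J_{k-1}-Z_k)^+$, and put $I_k=(W_k+Z_k)^-$ and $I_k'=(J_{k-1}-Z_k)^-$. Then

$$
W_{k+1}^2+I_k^2=(W_k+Z_k)^2,\qquad J_k^2+I_k'^2=(J_{k-1}-Z_k)^2.
$$

Since $2M_kJ_k=M_k^2+J_k^2-S_k^2$, these identities and (4) give

$$
2\mathbf E[M_kJ_k]-2\mathbf E[M_{k-1}J_{k-1}]
=2\mathbf E[(M_{k-1}-J_{k-1}-S_{k-1})Z_k]+\mathbf E[Z_k^2-I_k^2-I_k'^2].
$$

The first term on the right is zero.

Next, $I_k'=M_k-M_{k-1}$ and $I_k=W_{k+1}-W_k-Z_k$, so $\mathbf EI_k'-\mathbf EI_k=S/n$. Both variables are nonnegative, so one of them has mean at least $|S|/n$. The right side is therefore at most $\mathbf EZ_k^2-S^2/n^2=v/(n-1)$, and the result follows by induction. ∎

To bound the total waiting time, we must separate the two factors of this product. We use the following result.

**Theorem A** [Bohnenblust–Spitzer; Spitzer (1956), Theorem 2.2] *Given $k$ real numbers $x_i$, the largest partial sum (including the empty sum) of a uniformly random ordering has the same law as $\sum_c\big(\sum_{i\in c}x_i\big)^+$. Here $c$ runs over the cycles of a uniformly random permutation of the $k$ indices.*

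**Proposition 2** *Let $\tau$ be uniform on $\{0,\dots,n\}$ and independent of $\pi$. Then*

$$
\mathbf E[M_\tau]\,\mathbf E[J_\tau]\le\mathbf E[M_\tau J_\tau].
$$

**Proof.** Write $z(A)=\sum_{i\in A}z_i$. Below, $A$ and $A'$ are nonempty subsets of $\{1,\dots,n\}$, of sizes $a$ and $a'$.

*Step 1: Expansion over cycles.* Condition on $\tau$ and on the set of the first $\tau$ patients. This fixes $S_\tau$, so by Theorem A the pair $(M_\tau,J_\tau)$ has the law of $\big(\sum_cz(c)^+,\sum_cz(c)^-\big)$.

Given $\tau\ge a$, the set $A$ is the support of a cycle with probability $(a-1)!(n-a)!/n!$. Given $\tau\ge a+a'$, two disjoint sets both are with probability $(a-1)!(a'-1)!(n-a-a')!/n!$. The unconditional probabilities are therefore

$$
p(A)=\frac{(a-1)!\,(n+1-a)!}{(n+1)!},\qquad
q(A,A')=\frac{(a-1)!\,(a'-1)!\,(n+1-a-a')!}{(n+1)!}.
$$

It follows that

$$
\mathbf EM_\tau\,\mathbf EJ_\tau=\sum_{A,A'}p(A)p(A')\,z(A)^+z(A')^-,\qquad
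\mathbf E[M_\tau J_\tau]=\sum_{A\cap A'=\emptyset}q(A,A')\,z(A)^+z(A')^-.
$$

*Step 2: An identity for the weights.* We have $p(A)=\int_0^1u^{a-1}(1-u)^{n+1-a}\,du$. For disjoint $A$ and $A'$, the binomial theorem gives

$$
p(A)\sum_{F\subseteq A}p(A'\cup F)=p(A)\int_0^1u^{a'-1}(1-u)^{n+1-a-a'}\,du=q(A,A'), \tag{5}
$$

where $F$ may be empty.

*Step 3: Removing the overlap.* Define

$$
g(x,y)=\int_0^{y^+}\min(x^+,t)\,dt.
$$

This function is nonnegative, is convex in $y$, and satisfies $g(x,y)+g(y,x)=x^+y^+$. For all real $x,y,c$,

$$
x^+y^+\le g(x,y+c)+g(y,x-c). \tag{6}
$$

This is trivial unless $x,y>0$. In that case the right side is convex in $c$, and its derivative at $c=0$ is $\min(x,y)-\min(y,x)=0$.

Take $x=z(A)$, $y=-z(A')$ and $c=z(A\cap A')$ in (6). Then

$$
z(A)^+z(A')^-\le g\big(z(A),-z(A'\setminus A)\big)+g\big(-z(A'),z(A\setminus A')\big).
$$

Multiply by $p(A)p(A')$ and sum. Terms with an empty set difference vanish. Apply (5) to the first sum, and (5) with the two sets interchanged to the second. We obtain

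$$
\mathbf EM_\tau\,\mathbf EJ_\tau\le\sum_{A\cap A'=\emptyset}q(A,A')\Big[g\big(z(A),-z(A')\big)+g\big(-z(A'),z(A)\big)\Big]=\mathbf E[M_\tau J_\tau].\qquad∎
$$

**Proposition 3** *For any real numbers $z_1,\dots,z_n$ taken in uniformly random order,*

$$
\frac1{n+1}\sum_{k=1}^{n+1}\mathbf EW_k\le\frac{S+\sqrt{S^2+4v}}4,\qquad
\mathbf EW_{n+1}\le\frac{S+\sqrt{S^2+2v}}2.
$$

**Proof.** By (4), the average on the left is $m=\mathbf EM_\tau$. Also $\mathbf EJ_\tau=m-S/2$. Propositions 1 and 2 give

$$
m\Big(m-\frac S2\Big)\le\frac1{n+1}\sum_{k=1}^n\frac{(k-1)v}{2(n-1)}\le\frac v4.
$$

For $m'=\mathbf EM_n$, Jensen's inequality and Proposition 1 give

$$
m'(m'-S)\le\mathbf E[M_n(M_n-S)]\le v/2.
$$

Solving the two quadratic inequalities completes the proof. ∎

### 4.2 First Stage Problem

**Theorem 1** *Suppose $\mu_i+\Delta/n\ge0$ for all $i$. Under the shuffle, every distribution in $\mathcal D$ satisfies*

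$$
\frac1{n+1}\sum_{k=1}^{n+1}\mathbf EW_k\le\frac{\sqrt{\Delta^2+B+4V}-\Delta}4,\qquad
\mathbf EW_{n+1}\le\frac{\sqrt{\Delta^2+B+2V}-\Delta}2.
$$

*If $\Delta>0$, these bounds are at most $(B+4V)/(8\Delta)$ and $(B+2V)/(4\Delta)$ respectively.*

**Proof.** Condition on $U$, and apply Proposition 3 to $z_i=U_i-\mu_i-\Delta/n$. We have $\mathbf ES=-\Delta$, $\mathbf ES^2=\Delta^2+B$ and $\mathbf Ev=V$. Take expectations and use the concavity of the square root. The last claim follows from $\sqrt{\Delta^2+x}\le\Delta+x/(2\Delta)$. ∎

**Remark 1** Take $\Delta=0$ and uncorrelated patients with common variance $\sigma^2$. The two bounds are at most $(\sqrt5/4)\sigma\sqrt n$ and $(\sqrt3/2)\sigma\sqrt n$. For i.i.d. durations, Donsker's theorem gives the asymptotic values $\frac23\sqrt{2/\pi}\,\sigma\sqrt n$ and $\sqrt{2/\pi}\,\sigma\sqrt n$. The guarantees exceed these by less than $6\%$ and $9\%$.

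### 4.3 Extension to Unequal Variances

When the variances differ widely, it pays to combine the shuffle with the smallest-variance-first rule.

**Theorem 2** *Let $w=1$, $\Delta>0$ and $\Lambda=\sum_i\sigma_i$.*

*(a) If $C\preceq\kappa\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$, then $Z_{\rm lot}\le2(2+\kappa)\Lambda^2/\Delta$.*

*(b) Suppose the durations are uncorrelated, $\sigma_i\le2\mu_i$ for all $i$, and $\Delta\ge\Lambda$. Then*

$$
\frac{\Lambda^2}{5\Delta}\le Z_{\rm lot}\le\frac{6\Lambda^2}{\Delta}.
$$

*The lower bound holds even if the durations are known to be independent.*

**Proof.** (a) Number the patients so that $\sigma_1\ge\dots\ge\sigma_n$. Group $j\ge0$ consists of the patients $i$ with $2^j\le i<2^{j+1}$. Serve the groups in decreasing order of $j$. Shuffle each group separately, with slack $\Delta_j$ proportional to $2^j\sigma_{2^j}$ and $\sum_j\Delta_j=\Delta$.

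Let $O_j$ be the overtime of group $j$ when it is served alone. By (4), each of its patients then has expected wait at most $\mathbf EO_j$. By Theorem 1,

$$
\mathbf EO_j\le\frac{(2+\kappa)2^j\sigma_{2^j}^2}{4\Delta_j}.
$$

By (1), a wait in the full session is at most the wait within the patient's own group plus the $O_j$ of the earlier groups. The same holds for the overtime. Group $j$ has at most $2^j$ members, and is followed by $2^j-1$ patients and the overtime. The expected cost is thus at most

$$
\sum_j2^{j+1}\mathbf EO_j\le\frac{2+\kappa}{2\Delta}\Big(\sum_j2^j\sigma_{2^j}\Big)^2.
$$

Monotonicity of the $\sigma_i$ gives $\sum_j2^j\sigma_{2^j}\le2\Lambda$.

(b) The upper bound is (a) with $\kappa=1$. For the lower bound, put $\rho=\Lambda/(2\Delta)\le1/2$ and $q=\rho^2/(1+\rho^2)$. Independently for each $i$, let $U_i=\mu_i+\sigma_i/\rho$ with probability $q$, and $U_i=\mu_i-\rho\sigma_i\ge0$ otherwise. This distribution lies in $\mathcal D$.

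Bound $W_{k+1}$ below by $Z_k$ when $U_{\pi(k)}$ takes its high value, and by zero otherwise. Every design then costs at least

$$
q\Big(\frac\Lambda\rho-\Delta\Big)=\frac{\Lambda^2}{4\Delta(1+\rho^2)}\ge\frac{\Lambda^2}{5\Delta}.\qquad∎
$$

## 5 Model Analysis

In this section $\mu,\sigma,\delta>0$ are fixed and $n\to\infty$. Every patient has mean $\mu$ and variance $\sigma^2$, and $T=n(\mu+\delta)$, so that $\Delta=n\delta$.

### 5.1 Structure of the Worst Case

**Theorem 3** *Let all pairs of patients have the same correlation $r_n\ge-1/(n-1)$, with $r_n\to0$. If all slots have length $\mu+\delta$, the shuffle minimizes the worst-case cost among all lotteries over sequences. Under the shuffle,*

$$
\sup_{\mathcal D}\frac1{n+1}\sum_{k=1}^{n+1}\mathbf EW_k=\frac{\sqrt{\Delta^2+B}-\Delta}4+\frac{\sigma^2}{2\delta}+o(1),
$$

$$
\sup_{\mathcal D}\mathbf EW_{n+1}=\frac{\sqrt{\Delta^2+B}-\Delta}2+\frac{\sigma^2}{2\delta}+o(1).
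$$

*Both bounds of Theorem 1 are attained up to $o(1)$ by the same distribution.*

**Proof.** Randomly relabeling the patients maps $\mathcal D$ into itself. Under the relabeled distribution, every lottery has the cost that the shuffle has under the original one. This proves optimality.

Since $V\le n\sigma^2$, each bound of Theorem 1 is at most the corresponding expression above, without the $o(1)$. It remains to find a matching distribution.

*Step 1: The distribution.* Put $R=\sqrt{\delta^2+B/n^2}$ and $q=(1-\delta/R)/2$. Then $R\to\delta$ and $q\to0$. Following Scarf, let $Y=\delta+R$ with probability $q$ (the *high* event), and $Y=\delta-R$ otherwise (the *low* event). Then $Y$ has mean zero and variance $B/n^2$.

Independently, choose a uniformly random set $\Xi$ of $m=\lceil\sqrt n\,\rceil$ patients. Put

$$
U_i=\mu+Y+x\Big(\mathbf 1\{i\in\Xi\}-\frac mn\Big),\qquad\text{where}\quad x^2\,\frac{m(n-m)}{n(n-1)}=\sigma^2(1-r_n). \tag{7}
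$$

The covariance matrix is $(B/n^2)\mathbf 1\mathbf 1^T+\sigma^2(1-r_n)(I-\mathbf 1\mathbf 1^T/n)$, which equals $C$.

We have $x\sim\sigma n^{1/4}$ and $x^2m/n\to\sigma^2$. Hence $\eta=R-\delta+xm/n\to0$. On the low event, $U_i=\mu-\eta+x\mathbf 1\{i\in\Xi\}$, so $U\ge0$ for large $n$. The distribution is exchangeable, so we may take $\pi$ to be the identity.

*Step 2: Its cost.* Consider a window of $\ell\le2x/\delta$ consecutive positions. Let $p_\ell$ be the probability that $\Xi$ meets it in one specified position and nowhere else. Since $\ell m/n\to0$, we have $p_\ell=(1+o(1))m/n$ uniformly in $\ell$.

Take $\ell=\lfloor x/\delta\rfloor$ and the window ending at $k\ge\ell$. When $\Xi$ meets the window exactly once, start the sum in (1) at that position. Uniformly in $k$, this gives

$$
\mathbf E[W_{k+1}\mid\text{low}]\ge p_\ell\sum_{j=1}^\ell\big(x-j(\delta+\eta)\big)=\frac{\sigma^2}{2\delta}+o(1).
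$$

On the high event, start the sum at position 1. This gives $\mathbf E[W_{k+1}\mid\text{high}]\ge kR$ for every $k$. Finally, $nqR=(\sqrt{\Delta^2+B}-\Delta)/2$. Taking $k=n$ gives the overtime, and averaging over $k$ gives the waiting time. ∎

Thus a shuffled list faces two threats. A few very long consultations produce Kingman's term $\sigma^2/(2\delta)$. A rare session in which every patient is slower produces the other term. For uncorrelated patients, that term adds $\sigma^2/(8\delta)$ to the average wait in the limit.

### 5.2 The Value of Randomization

We now optimize the schedule as well as the sequence.

**Theorem 4** *Let the durations be uncorrelated, and let $w=1$.*

*(a) The optimal lottery satisfies*

$$
0.622\,\frac{\sigma^2}\delta\le\liminf_n\frac{Z_{\rm lot}}n\le\limsup_n\frac{Z_{\rm lot}}n\le\frac58\,\frac{\sigma^2}\delta,
$$

*and the shuffle achieves the upper bound.*

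*(b) If $\delta<\mu/2$, then*

$$
(1-o(1))\,\frac{\sigma^2}{64\delta}\,n\log_2n\le Z_{\rm fix}\le O(n\log n).
$$

*Consequently $Z_{\rm fix}/Z_{\rm lot}=\Theta(\log n)$, with constants depending on $\mu$ and $\delta$.*

The upper bound in (a) is Theorem 1, since $B=n\sigma^2$ and $V\le n\sigma^2$. The lower bound is proved in Appendix I, and part (b) in Appendix II.

## 6 Numerical Results

The constant $1/64$ is not optimized, so Theorem 4 says little about short sessions. The gain is nevertheless visible there. We use the mean-based slots of the sequencing experiments of Kong et al.

**Proposition 4** *Let the durations be uncorrelated with $\mu_i\ge\sigma_i\sqrt n$, and let $s_k=\mu_{\pi(k)}$. Put*

$$
\Gamma_{kl}=\frac{\min(k,l)}{n+1}-\frac{kl}{(n+1)^2},\qquad c_k=(\Gamma^{1/2})_{kk}.
$$

*Every fixed sequence has worst-case expected overtime at least $\sum_kc_k\sigma_{\pi(k)}$.*

**Proof.** Let $j$ be uniform on $\{0,\dots,n\}$, and put $y_k=\mathbf 1\{k>j\}$. The vector $y$ has covariance matrix $\Gamma$. Hence $\xi=\Gamma^{-1/2}(y-\mathbf Ey)$ has mean zero and identity covariance.

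A variable with mean zero and variance one on $n+1$ equally likely points is bounded by $\sqrt n$ in absolute value. So $U_{\pi(k)}=\mu_{\pi(k)}+\sigma_{\pi(k)}\xi_k$ defines a distribution in $\mathcal D$. By (1), $W_{n+1}\ge\sum_ky_k\sigma_{\pi(k)}\xi_k$, and $\mathbf E[y_k\xi_k]=c_k$. ∎

The matrix $\Gamma^{-1}$ is $n+1$ times the second-difference matrix. Therefore

$$
\sum_kc_k=\frac1{2\sqrt{n+1}}\sum_{j=1}^n\csc\frac{\pi j}{2n+2}.
$$

Table 1 compares this lower bound with Theorem 1.

| Number of patients | 6 | 12 | 24 |
|---|---|---|---|
| Every fixed sequence, at least | 2.23 | 3.81 | 6.37 |
| The shuffle, at most | 1.90 | 2.84 | 4.13 |

Table 1: Worst-case expected overtime for uncorrelated patients with mean 5, standard deviation 1 and slots of length 5

Kong et al. report that a U-shaped sequence is best for standard deviations $(1,1,2,2,3,3)$ and $w=100$. Take these data with uncorrelated durations. To apply Proposition 4, we raise their common mean from 5 to 7.5.

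Here $c\approx(0.3168,0.3867,0.4131,0.4131,0.3867,0.3168)$. By the rearrangement inequality, every fixed sequence, U-shaped or not, has worst-case cost above $427$ from overtime alone. By Theorem 1, the total cost of the shuffle is below $423$.

## 7 Sequencing with General Covariances

The shuffle ignores which patients are correlated with which. To use this information, let $P_{ik}$ be the weight of patient $i$ on position $k$, and define

$$
Z_{\rm rel}(T)=\min_{P,s}\ \sup_{\mathcal D}\ \mathbf Ef(P^TU-s).
$$

Here $P$ is doubly stochastic, $s\ge0$ and $\sum_ks_k\le T$. This is the 0-1 model of Kong et al. with integrality dropped. It is convex in $(P,s)$, although its inner problem is still a completely positive program.

**Theorem 5** *For arbitrary moments, $Z_{\rm rel}(T)\le Z_{\rm lot}(T)$. Moreover, for every $\delta>0$,*

$$
Z_{\rm lot}(T+n\delta)\le Z_{\rm rel}(T)+\frac1{2\delta}\sum_i(\mu_i^2+\sigma_i^2)+\frac12\sum_i\mu_i+\frac{(w-1)^2\delta}2.
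$$

**Proof.** The first claim is Jensen's inequality, applied with the mean permutation matrix and the mean schedule of a lottery.

For the second, take an optimal $(P,s)$ and round it independently, in the manner of Raghavan & Thompson (1987). Patient $i$ draws an index $K_i$, with $\Pr(K_i=k)=P_{ik}$. She is booked at time $\sum_{j<K_i}(s_j+\delta)$. Patients with the same index are seen in uniformly random order. Measuring time from the first appointment, this is a feasible lottery for $T+n\delta$.

Fix the durations $u\ge0$, and put $D_k=\sum_iu_i\mathbf 1\{K_i=k\}$. The backlog at the $k$th booking time satisfies $Q_1=0$ and $Q_{k+1}=(Q_k+D_k-s_k-\delta)^+$. The overtime is $Q_{n+1}$.

*Step 1: Reduction to the backlog.* Patient $i$ waits for $Q_{K_i}$ and for the patients ahead of her with the same index. Summed over $i$, the second part has mean

$$
\frac12\sum_ju_j\sum_{i\ne j}\sum_kP_{ik}P_{jk}\le\frac12\sum_ju_j.
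$$

Conditioning on $K_i=k$ removes the work $u_i\ge0$ from all earlier indices, and does not affect the other patients. Hence $\mathbf E[Q_k\mid K_i=k]\le\mathbf EQ_k$, and $\sum_i\mathbf EQ_{K_i}\le\sum_{k\le n}\mathbf EQ_k$.

Put $N=D-P^Tu$. By subadditivity of $f$, the expected cost is at most

$$
f(P^Tu-s)+\mathbf Ef(N-\delta\mathbf 1)+\frac12\sum_iu_i.
$$

*Step 2: The rounding error.* Let $L_1=0$ and $L_{k+1}=(L_k+N_k-\delta)^+$. Then

$$
L_{k+1}^2+2\delta L_{k+1}\le(L_k+N_k)^2.
$$

We have $\mathbf EN_k^2\le\sum_iP_{ik}u_i^2$. The conditioning argument of Step 1 also gives

$$
\mathbf E[L_kN_k]=\sum_iu_iP_{ik}\big(\mathbf E[L_k\mid K_i=k]-\mathbf EL_k\big)\le0.
$$

Summing over $k$,

$$
\mathbf EL_{n+1}^2+2\delta\sum_{k=1}^{n+1}\mathbf EL_k\le\sum_iu_i^2.
$$

Since $(w-1)L_{n+1}\le L_{n+1}^2/(2\delta)+(w-1)^2\delta/2$, we conclude that

$$
\mathbf Ef(N-\delta\mathbf 1)\le\frac1{2\delta}\sum_iu_i^2+\frac{(w-1)^2\delta}2.
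$$

Taking expectations over $U$ completes the proof. ∎

## 8 Conclusion

When only means and covariances are known, a fixed list does not share the two-moment behavior of the M/G/1 queue. Even for identical uncorrelated patients, its worst-case average wait can grow without bound. A random order restores a two-moment formula, which is asymptotically exact in the setting of Theorem 3.

The approach has limitations. It protects against dependence among patients, but not against dependence attached to positions, such as a doctor who tires during the session. It also requires the list to be known before times are assigned. We have not closed the gap between $0.622$ and $0.625$, nor found the exact constants when $\Delta$ is of order $\sqrt n$ or smaller.

## Appendix I. Lower Bound for All Lotteries

We use the distribution (7) with $r_n=0$, for which $q\sim\sigma^2/(4\delta^2n)$. It is exchangeable, so it suffices to bound the cost of the identity sequence, uniformly over feasible schedules $s$. Put

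$$
\lambda(t)=\frac1\delta\sqrt{\frac34+\frac t2},\qquad \ell_k=\lfloor x\lambda(k/n)\rfloor,\qquad k_0=\lceil2x/\delta\rceil.
$$

Define random sets $A_k$ as follows.

- On the high event, $A_k=\{1,\dots,k\}$.
- On the low event, if $k\ge k_0$ and $\Xi$ meets $\{k-\ell_k+1,\dots,k\}$ in a single point $j$, then $A_k=\{j,\dots,k\}$.
- Otherwise $A_k$ is empty.

Let $y_i=\mathbf E\,\#\{k:i\in A_k\}$. By (1),

$$
\mathbf Ef\ge\mathbf E\sum_k\sum_{i\in A_k}(U_i-\mu)+\sum_i(\mu-s_i)y_i. \tag{8}
$$

The first term equals

$$
q(\delta+R)\frac{n(n+1)}2+(1-q)\sum_{k\ge k_0}p_{\ell_k}\sum_{j=1}^{\ell_k}(x-j\eta)
=n\sigma^2\Big(\frac1{4\delta}+\int_0^1\lambda(t)\,dt\Big)+o(n).
$$

For the second term,

$$
y_i=q(n-i+1)+(1-q)\sum_{k=\max(i,k_0)}^np_{\ell_k}(\ell_k-k+i)^+.
$$

Only indices with $k-i\le k_0$ contribute, and for these $\ell_k=x\lambda(i/n)+O(1)$. With $t=i/n$, it follows that uniformly in $i$,

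$$
y_i\le\frac{\sigma^2(1-t)}{4\delta^2}+\frac{\sigma^2\lambda(t)^2}2+o(1)=\frac{5\sigma^2}{8\delta^2}+o(1).
$$

Equality holds up to $o(1)$ for $k_0\le i\le n-k_0$. Since $s\ge0$ and $\sum_is_i\le n(\mu+\delta)$, the second term of (8) is at least $-5n\sigma^2/(8\delta)-o(n)$. Hence

$$
\liminf_n\frac{Z_{\rm lot}}n\ge\frac{\sigma^2}\delta\Big(\frac{5\sqrt5-3\sqrt3}6-\frac38\Big)>0.622\,\frac{\sigma^2}\delta.\qquad∎
$$

## Appendix II. Bounds for Fixed Sequences

All patients have the same moments, so we may take $\pi$ to be the identity.

*Step 1: A distribution.* Put $a=2\delta<\mu$ and $\epsilon=(\mu-a)/2$. Fix a power of two $h\ge\sigma^2\max(a^{-2},\epsilon^{-2})$. Let $H$ be the largest power of two not exceeding $n/\log n$, and take $n$ so large that $H>h$.

Shift the dyadic intervals of $\mathbb Z$ by a uniformly random offset in $\{0,\dots,H-1\}$. Let $\chi_I$ equal $+1$ on the left half of $I$, $-1$ on its right half, and $0$ elsewhere. Given the offset, define three independent processes.

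1. Draw a length $K\in\{2h,4h,\dots,H\}$ with probability $\sigma^2/(a^2K)$. These probabilities sum to at most one. Put $X^{(1)}=a\sum_{|I|=K}\xi_I\chi_I$, with independent fair signs $\xi_I$. If no length is drawn, put $X^{(1)}=0$.
2. Treat the dyadic intervals of length $h$ independently. On each, with probability $\sigma^2/(\epsilon^2h)$, let $X^{(2)}=\epsilon(he_j-\mathbf 1)$, where $e_j$ is the unit vector at a uniformly random position of the interval. Otherwise let $X^{(2)}=0$ there.
3. On each dyadic interval of length $H$, let $X^{(3)}$ be the constant $\pm\sigma/\sqrt H$, with independent fair signs.

Each process has mean zero. Their covariances are $\sigma^2$ times the orthogonal projections onto three subspaces:

- the span of the $\chi_I$ with $2h\le|I|\le H$;
- the vectors that sum to zero on each dyadic interval of length $h$;
- the vectors that are constant on each dyadic interval of length $H$.

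By the Haar decomposition, these projections sum to the identity. Also

$$
U=\mu+X^{(1)}+X^{(2)}+X^{(3)}\ge\mu-a-2\epsilon=0.
$$

Restricting $U$ to $\{1,\dots,n\}$ therefore gives a distribution in $\mathcal D$.

*Step 2: The lower bound.* Suppose $k$ lies in the left half of a dyadic interval $I\subseteq\{1,\dots,n\}$ of the drawn length, with $\xi_I=+1$. Then put $A_k=\{\min I,\dots,k\}$. Otherwise let $A_k$ be empty.

On these sets $X^{(1)}=a$, and the other two processes have conditional mean zero. With $y_i=\mathbf E\,\#\{k:i\in A_k\}$, equation (1) gives

$$
\mathbf Ef\ge\sum_i(\mu+a-s_i)y_i.
$$

Because the offset is uniform, $y_i\le\theta$ for all $i$, with equality for $H\le i\le n-H$, where

$$
\theta=\sum_K\frac{\sigma^2}{a^2K}\cdot\frac12\cdot\frac1K\sum_{j=1}^{K/2}j\ \ge\ \frac{\sigma^2}{16a^2}\log_2\frac Hh.
$$

So every feasible schedule costs at least

$$
\theta\big[(n-2H)(\mu+a)-n(\mu+\delta)\big]=(1-o(1))\,n\delta\theta\ge(1-o(1))\,\frac{\sigma^2}{64\delta}\,n\log_2n.
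$$

*Step 3: The upper bound.* Use equal slots, and take any distribution in $\mathcal D$. Put $X(A)=\sum_{i\in A}(U_i-\mu)$ and $b=4\mu/\delta$. For each power of two $g\le n$, divide $\{1,\dots,n\}$ into consecutive blocks of length $g$, the last possibly shorter.

If $W_{k+1}>0$, then $W_{k+1}=X(A)-\delta L$ for some interval $A$ of length $L$ ending at $k$. Let $g$ be the largest power of two not exceeding $\max(1,L/b)$, so that $g\le L<2bg$. At most $2b+2$ of the $g$-blocks meet $A$. They contain at most $2(g-1)\le2L/b$ positions outside $A$. Since $U\ge0$, summing over these blocks $I$ gives

$$
W_{k+1}\le\sum_IX(I)-\frac{\delta L}2\le\frac{\big(\sum_IX(I)\big)^2}{2\delta L}\le\frac{b+1}{\delta g}\sum_IX(I)^2.
$$

Each $g$-block is used for at most $(2b+1)g$ values of $k$. For each $g$, the sum of $\mathbf E[X(I)^2]$ over all $g$-blocks is $n\sigma^2$. Therefore

$$
Z_{\rm fix}\le(b+1)(2b+1)\,\frac{\sigma^2}\delta\,n(1+\log_2n).\qquad∎
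$$
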